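# Under Interpolation, the Trade-off in Estimating the Number of Byzantine Clients Is Computational

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that does not know the number $f$ of Byzantine clients among its $n$ clients has to guard against an estimate $\hat f\ge f$. Chen, Zhang and Huang (2025) showed that robust aggregation then has a loss gap and a squared gradient norm proportional to $\hat f/(n-f-\hat f)$, instead of $f/(n-2f)$. Their lower bound uses honest clients with different minimizers. We ask what remains of this trade-off when the honest losses are convex and share a minimizer.

The two metrics turn out to behave differently. For the loss gap the trade-off disappears: averaging normalized gradients attains the optimal order $f/(n-2f)$ for all $f<n/2$ at once, in polynomially many rounds. For the gradient norm it becomes a trade-off with computation. Among algorithms that keep the guarantee for $\hat f$ and make $Q$ gradient queries, the optimal coefficient is
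$$\Theta\Big(\min\Big\{\frac{\hat f}{n-f-\hat f},\ \frac{f}{n-2f}+Q^{-1/f}\Big\}\Big)$$
at polynomially small tolerance, once $f$ is at least logarithmic and $Q$ exceeds a fixed polynomial. Moreover, when $f/\hat f$ is small, improving $\hat f/(n-f-\hat f)$ by a constant factor is NP-hard, even if the server sees every loss function.

## 1 Introduction

Federated learning is usually protected against Byzantine clients by a robust aggregator, configured to tolerate $\hat f$ of them. The true number $f$ is rarely known. Chen et al. (2025) determined the effect of this mismatch on Federated Robust Averaging (FedRo). An underestimate can cause divergence. An overestimate gives a squared gradient norm of order $\frac{\hat f G^2}{n-f-\hat f}$ and a loss gap of order $\frac{\hat f G^2}{\mu(n-f-\hat f)}$, where $G$ measures heterogeneity and $\mu$ is the Polyak-Łojasiewicz (PŁ) constant.

In their hard instance, $\hat f$ honest clients want one model and the others want another. A server that must survive $\hat f$ attackers has to side with the majority. However, large models can often fit the data of all honest clients at once, which is called *interpolation*. The gradients may still be very heterogeneous, but serving an honest minority no longer harms the majority. This leads to the following question.

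> **Q:** *If the honest clients share a minimizer, does the server still have to pay for overestimating the number of Byzantine clients?*

### 1.1 Our Contributions

We answer this question for smooth convex losses. FedRo still pays the full price (Proposition 1), but other algorithms need not.

For the **loss gap**, there is no price. A rule that uses none of $f,\hat f,G,\mu$ attains the order that is optimal for known $f$, up to the breakdown point (Theorem 1).

For the **gradient norm**, the price is computational. With enough time, one algorithm attains the coefficient $\frac f{n-2f}$ for every $f\le\hat f$ (Theorem 2). However, when $f\ll \hat f$, any constant-factor improvement on $\frac{\hat f}{n-f-\hat f}$ needs $e^{\Omega(f)}$ queries and is NP-hard (Theorem 3). We determine the whole curve between these extremes up to absolute constants (Theorems 4 and 5). The hardness is caused only by not knowing $f$: for known $f$, the optimal order is reached in polynomial time.

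### 1.2 Related Works

Yang et al. (2025) studied the cost of robustness when $f=0$, and Chen et al. (2025) treated all pairs $(f,\hat f)$. Wang et al. (2026) bound the cost of overestimation for further aggregators. In mean estimation, Jain et al. (2022) show that one can adapt to an unknown corruption level, but not when the variance is also unknown.

Karimireddy et al. (2022) observed that overparameterization can remove the error floor if the Byzantine fraction is small. Allouah et al. (2023b) and Ruan et al. (2026) give tight bounds under the corresponding gradient dissimilarity condition. Normalized gradient averaging is the Fed-NGA algorithm of Zuo et al. (2025). We compare with these results in Section 4.4.

Several of our tools are classical. Algorithm 2 follows the random sample consensus idea of Fischler and Bolles (1981). It searches for a large feasible subsystem, a task known to be hard (Amaldi and Kann, 1995). A small honest gradient is a weaker goal, so its hardness needs its own proof. Our query bounds hide a vertex of a convex body, in the spirit of Bárány and Füredi (1987), and index it by a random subset, as Svitkina and Fleischer (2011) do for submodular functions.

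## 2 Preliminaries

**Federated Learning under Interpolation:** There are $n\ge4$ clients. A fixed unknown set $\mathcal H\subset[n]$ of $n-f$ clients is honest, and the others send arbitrary messages. Throughout, $f,\hat f<n/2$. The objective is $\ell_{\mathcal H}=\frac1{n-f}\sum_{k\in\mathcal H}\ell_k$ on $\mathbb R^d$, with minimum $\ell^*$.

**Assumption 1 (Convexity and smoothness).** Every honest $\ell_k$ is convex and $L$-smooth.

**Assumption 2 (Heterogeneity bound).** For some $G\ge0$ and all $w$, $\frac1{n-f}\sum_{k\in\mathcal H}\|\nabla\ell_k(w)-\nabla\ell_{\mathcal H}(w)\|^2\le G^2$.

**Assumption 3 (PŁ condition).** For some $\mu\in(0,L]$ and all $w$, $\|\nabla\ell_{\mathcal H}(w)\|^2\ge2\mu(\ell_{\mathcal H}(w)-\ell^*)$.

**Assumption 4 (Interpolation).** Some $w^*$ with $\|w^*\|\le R$ minimizes every honest $\ell_k$.

These are the assumptions of Chen et al. (2025), plus convexity and interpolation. The server knows $L$ and $R$, but not $f$, $G$ or $\mu$. We write
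$$U(f,s)=\frac{s}{n-f-s}.$$

**Robust Aggregation and FedRo:** An aggregator $\mathcal A$ is *$(f,\kappa)$-robust* (Allouah et al., 2023a) if
$$\|\mathcal A(x_1,\dots,x_n)-\bar x_S\|^2\le\frac\kappa{|S|}\sum_{k\in S}\|x_k-\bar x_S\|^2$$
for all inputs and all $S$ of size $n-f$, where $\bar x_S$ is the mean over $S$. FedRo starts at $w_0=0$. In each round the clients take local gradient steps, and the server adds the aggregate of their displacements to the model.

We will use the following result of Chen et al. (2025, Theorem 2 and Lemmas 1–2). The composition $\hat f\text{-Krum}\circ\hat f\text{-NNM}$ of Krum (with squared distances) and nearest neighbor mixing is $(f,84\,U(f,\hat f))$-robust for every $f\le\hat f$.

**Two Benchmarks:** The known lower bounds adapt easily to interpolation.

**Proposition 1.** *The following hold within Assumptions 1–4, with $G>0$.*

1. *For $\hat f\ge\max\{f,1\}$, there is a problem on which FedRo, with any $(\hat f,\hat\kappa)$-robust aggregator, has squared gradient norm $U(f,\hat f)G^2$ and loss gap $U(f,\hat f)G^2/(2\mu)$ in every round.*
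2. *For $f\ge1$ and any algorithm, even one that knows $f,G,\mu$, there is a problem on which, with probability at least $1/2$, the output has squared gradient norm at least $U(f,f)G^2/4$ and loss gap at least $U(f,f)G^2/(8\mu)$.*

Our task is to locate the best achievable error between these two benchmarks.

## 3 Loss Gap Analysis

> **Algorithm 1: Normalized gradient averaging (Zuo et al., 2025).**
> Set $w_0=0$ and $\gamma=R/\sqrt T$. For $t=0,\dots,T-1$, collect the reported gradients $x_t^{(k)}$ at $w_t$ and update, with $0/0=0$,
> $$w_{t+1}=w_t-\frac\gamma n\sum_{k=1}^n\frac{x_t^{(k)}}{\|x_t^{(k)}\|}.$$
> **Output:** $\bar w=\frac1T\sum_{t<T}w_t$.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1–4, for every $f<n/2$ and every attack, Algorithm 1 satisfies*
$$\ell_{\mathcal H}(\bar w)-\ell^*\le C\,\frac{f}{n-2f}\cdot\frac{G^2}\mu+C\,\Big(\frac n{n-2f}\Big)^2\,\frac{G^2+L^2R^2}{\mu T^{1/3}}.$$

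**Remark:** The floor matches Item 2 of Proposition 1, so no estimate of $f$ is needed for this metric. Item 1 does not apply, because normalized averaging is not an $(\hat f,\hat\kappa)$-robust aggregator. It lets a minority move the model while the majority reports zero.

**Proof Sketch of Theorem 1:** Let $w^\circ$ be the minimizer nearest to $w$, and let $c_k$ be the cosine between $\nabla\ell_k(w)$ and $w-w^\circ$. Interpolation gives $c_k\in[0,1]$ for every honest client. Thus the distance to $w^\circ$ shrinks until $\sum_{\mathcal H}c_k\le f$, at which point $\sum_{\mathcal H}c_k^2\le f$ too. Convexity and Cauchy–Schwarz then bound the gap by
$$\|w-w^\circ\|\sqrt{\tfrac f{n-f}\big(G^2+\|\nabla\ell_{\mathcal H}(w)\|^2\big)}.$$
This is where the true $f$ enters. A second potential, the squared gap, controls the rounds in which $\|\nabla\ell_{\mathcal H}\|\gg G$. The full proof is in Appendix B.

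## 4 Gradient Norm Analysis

Converting Theorem 1 into a gradient bound loses a factor $L/\mu$. We now show that no efficient algorithm has a counterpart of Theorem 1 for the gradient norm. Fix a tolerance $\epsilon>0$.

**Definition 1.** A randomized algorithm is *$(f,\kappa)$-accurate* if, for every problem with $f$ Byzantine clients satisfying Assumptions 1–4 and every attack, its output satisfies
$$\|\nabla\ell_{\mathcal H}(\hat w)\|\le\sqrt\kappa\,G+\epsilon\tag{1}$$
with probability at least $2/3$.

A *query* evaluates one client's loss and gradient at one point, so $T$ rounds with $H$ local steps use $nTH$ queries. Our query lower bounds allow arbitrary adaptive queries and unlimited computation between them. They assume
$$d\ge n,\qquad LR/\epsilon\ge3n^5.\tag{2}$$
The second condition keeps the tolerance from masking the error floor.

### 4.1 Upper Bound by Random Exclusion

Let $M=\lceil nL^2R^2/\epsilon^2\rceil$ and $P=n^2(M+1)$.

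> **Algorithm 2: Random exclusion.** **Input:** $\hat f$ and a number of trials $N$.
>
> For $s=0,1,\dots,\hat f$, repeat $N$ times:
> 1. Draw a uniformly random set $Z\subset[n]$ of size $s$.
> 2. Starting at $0$, take $M$ gradient steps of size $1/L$, using the plain average of the reports from outside $Z$.
> 3. If every client outside $Z$ reports a gradient of norm at most $\epsilon$ at the final point, return that point.
>
> If no trial returns, take $M$ steps of size $1/L$ from $0$, aggregating the gradients by $\hat f\text{-Krum}\circ\hat f\text{-NNM}$. Return the iterate whose aggregate has the smallest norm.

**Theorem 2.** *Algorithm 2 makes at most $NP$ queries. Under Assumptions 1, 2 and 4, the following hold for every $f\le\hat f$.*

1. *Eq. (1) always holds with $\kappa=756\,U(f,\hat f)$.*
2. *If $f\le s\le\hat f$ and $N\ge2\binom nf/\binom sf$, then Eq. (1) holds with $\kappa=U(f,s)$ with probability at least $1-e^{-2}$.*

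**Remark:** Item 1 keeps the guarantee of FedRo up to a constant. Item 2 with $s=f$ gives $\kappa=f/(n-2f)$, whatever the value of $\hat f$. Hence the trade-off has no information-theoretic cause under interpolation. The search takes exponential time, which we show next to be unavoidable.

### 4.2 Hardness of Any Constant-Factor Improvement

Let $0<\theta<1/8$ and $1\le f\le\theta\hat f$. Call an algorithm *$\theta$-improving* if it is both

- $(\hat f,\hat\kappa)$-accurate for some finite $\hat\kappa$, and
- $\big(f,(1-8\theta)\frac{\hat f}{n-f-\hat f}\big)$-accurate.

**Theorem 3.**

1. *Under Eq. (2), a $\theta$-improving algorithm needs at least $\frac13e^{\theta^2f/2}-1$ queries.*
2. *Fix rationals $\theta\in(0,1/8)$ and $\alpha\in(0,1/2)$, and let $n=\lceil\hat f/\alpha\rceil$ and $f=\lfloor\theta\hat f\rfloor$. Suppose that every client gives the server an explicit piecewise quadratic formula for its loss. Unless $\mathrm{NP}=\mathrm{RP}$, no $\theta$-improving algorithm runs in time polynomial in the input length and $LR/\epsilon$.*

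**Remark:** As $\theta\to0$, this recovers the lower bound of Chen et al. (2025) with its leading constant, now as a barrier for every efficient algorithm. The coefficient $\hat\kappa$ may be arbitrarily large. The Byzantine clients only need to follow the protocol on fixed convex losses.

**Proof Sketch of Theorem 3:** The model is $(p,z)\in\mathbb R^{\hat f}\times\mathbb R$. A majority of $n-\hat f$ identical clients demands that $z=0$ and that $p$ lie in a convex set $K$. Finite $\hat\kappa$ forces the server to obey them. Minority client $k$ also demands $\theta p_k+z\le0$. The gradients of dissatisfied minority clients add up along the $z$-axis, so a small honest gradient requires a point of $K$ with many small coordinates.

The honest clients' common minimizer is such a point, as it is supported on the $f$ Byzantine indices. We make all such points hard to find. For Item 1, $K$ is an entropy ball with one hidden vertex attached. For Item 2, it is the fractional vertex cover polytope of a hypergraph. See Appendix D.2.

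### 4.3 Tight Dependence on the Number of Queries

**Theorem 4.** *Assume Eq. (2). Let $A\ge1$, $f\ge1$ and $\frac fn\le\kappa\le\frac{\hat f}{64n}$. An algorithm that is both $(\hat f,A\hat f/n)$-accurate and $(f,\kappa)$-accurate needs at least $\frac13(900A\kappa)^{-f}-1$ queries.*

**Remark:** Since $\binom nf/\binom sf\le(en/s)^f$, Algorithm 2 reaches a coefficient $O(\kappa)$ with $P\cdot O(1/\kappa)^f$ queries. Blindly guessing a set that contains all the attackers is therefore essentially optimal.

**Proof Sketch of Theorem 4:** Three changes to the previous construction give the correct base. First, the attackers hide among at least $n/2$ clients. Second, client $k$ exerts a force proportional to $\sqrt{p_k}$. The heterogeneity then depends on $\sum_kp_k=1$, while the honest gradient is proportional to $\sum_k\sqrt{p_k}$, which is large whenever $p$ has high entropy. Third, the majority is no longer identical, so the server could try to cancel this force by decreasing $z$. A further group of $\hat f-f$ clients prevents this, by making the two candidate honest gradients disagree when $z$ decreases. See Appendix D.3.

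Call an algorithm *$\hat f$-safe* if it is $(f',756\,U(f',\hat f))$-accurate for all $f'\le\hat f$. Any larger constant would serve equally well. Let $\kappa^*(Q)$ be the infimum of all $\kappa$ for which some $\hat f$-safe algorithm with at most $Q$ queries is $(f,\kappa)$-accurate.

**Theorem 5.** *Assume Eq. (2), $Q\ge P$ and $\ln(4P)\le f\le\hat f$. Then, with absolute constants,*
$$\kappa^*(Q)=\Theta\Big(\min\Big\{\frac{\hat f}{n-f-\hat f},\ \frac f{n-2f}+Q^{-1/f}\Big\}\Big).$$
*Algorithm 2 with $N=\lfloor Q/P\rfloor$ attains this order for all such $f$ simultaneously. The lower bound holds for all $1\le f\le \hat f$ and $Q\ge1$.*

### 4.4 Summary: Trade-off in Estimating $f$ under Interpolation

Table 1 collects the results. As an example, take $\hat f=n/4$, $f\approx\ln^2n$ and $LR/\epsilon=3n^5$. If $f$ is known, FedRo has squared gradient norm $O(G^2\ln^2n/n)$. If $f$ is unknown, every safe algorithm with polynomially many queries has $\Omega(G^2)$ in the worst case. The loss gap is $O(G^2\ln^2n/(\mu n))$ in both cases.

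**Table 1:** Orders of the worst-case error floors under Assumptions 1–4.

| Setting | Loss gap, in units of $G^2/\mu$ | Squared gradient norm, in units of $G^2$ |
|---|---|---|
| FedRo with estimate $\hat f$ | $\frac{\hat f}{n-f-\hat f}$ | $\frac{\hat f}{n-f-\hat f}$ |
| Best algorithm, $f$ known | $\frac f{n-2f}$ | $\frac f{n-2f}$ |
| $f$ unknown, unlimited queries | $\frac f{n-2f}$ (Theorem 1) | $\frac f{n-2f}$ (Theorem 2) |
| $f$ unknown, $Q$ queries | $\frac f{n-2f}$, already for polynomial $Q$ (Theorem 1) | $\min\{\frac{\hat f}{n-f-\hat f},\frac f{n-2f}+Q^{-1/f}\}$ (Theorem 5) |

**Comparison with Related Works:** Under interpolation, the results of Karimireddy et al. (2022) and Allouah et al. (2023b) give exact convergence when $\hat f/n$ is below a constant multiple of $\mu/L$. Our results cover every $\hat f<n/2$ and every condition number. Our hard instances lie outside their regime, but still have $L/\mu\le n^{O(1)}$.

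For Algorithm 1, Zuo et al. (2025) allow nonconvex losses. They prove a gradient bound of the order of the heterogeneity, which does not vanish as $f/n\to0$, and exact convergence when the normalized honest gradients are aligned. Theorem 1 needs no such alignment and has the optimal dependence on $f$. To our knowledge, no earlier work identifies a computational cost of not knowing $f$.

## 5 Conclusion

When honest clients share a minimizer, overestimating the number of Byzantine clients need not increase the loss gap. Avoiding an increase in the gradient norm is also possible, but takes exponentially many queries in $f$. Our upper bounds use convexity, exact gradients and exact interpolation, and we leave their relaxation open. The lower bounds apply to every larger problem class.

# Appendix

Throughout, $h=n-f$ and $s_+=\max\{s,0\}$. The one-sided Huber function $\phi_\tau$ is defined by $\phi_\tau(0)=0$ and $\phi_\tau'(s)=\min\{s_+,\tau\}$. It is nonnegative, convex and 1-smooth.

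## A Proof of Proposition 1

We adapt the arguments of Chen et al. (2025) and Karimireddy et al. (2022). For an integer $1\le m<h$, let $r=R/2$, $\mu=mL/(2h)$ and
$$\ell_0(w)=\tfrac\mu2(|w|-r)_+^2,\qquad\ell_\pm(w)=\ell_0(w)+\tfrac L2\phi_{2r}(r\pm w),\qquad w\in\mathbb R.$$
Suppose that $m$ honest clients hold $\ell_+$ and the other honest clients hold $\ell_0$. They share the minimizer $-r$, and $\ell_{\mathcal H}(w)=\frac\mu2(w+r)^2$. Assumptions 1–4 hold with $G^2=m(h-m)L^2r^2/h^2$, so that
$$(2\mu r)^2=U(f,m)G^2.$$

**Item 1.** Take $m=\hat f$ and let the Byzantine clients use $\ell_0$. At $w=r$, a set of $n-\hat f$ clients has zero displacement, so the aggregator returns zero. FedRo started at $r$ therefore stays there, with gradient $2\mu r$ and gap $(2\mu r)^2/(2\mu)$. Translating $r$ to the origin proves the claim.

**Item 2.** Take $m=f$. Give $\ell_+$ to $f$ clients, $\ell_-$ to $f$ others, and $\ell_0$ to the rest. Either group of $f$ may be the Byzantine one. By symmetry, assume that $\hat w\ge0$ with probability at least $1/2$, and declare the $\ell_-$ group Byzantine. On this event the gradient is at least $\mu r$ and the gap is at least $\mu r^2/2$. ∎

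In Item 2 we have $\mu r\ge LR/(4n)$, which is at least $2\epsilon$ under Eq. (2). Hence, under Eq. (2), every $(f,\kappa)$-accurate algorithm has
$$\kappa\ge U(f,f)/16.\tag{3}$$

## B Proof of Theorem 1

### B.1 Supporting Lemma for Theorem 1

For a point $w$, let $g=\nabla\ell_{\mathcal H}(w)$ and $E=\ell_{\mathcal H}(w)-\ell^*$. Let $w^\circ$ be the nearest minimizer of $\ell_{\mathcal H}$, and let $D=\|w-w^\circ\|$. The PŁ condition implies $D\le\sqrt{2E/\mu}$ (Karimi et al., 2016, Theorem 2 and its proof). For honest $k$, write $x_k=\nabla\ell_k(w)$ and $u_k=x_k/\|x_k\|$.

**Lemma 1.** *If $g\ne0$, then*
$$\sum_{k\in\mathcal H}\langle u_k,g\rangle\ge h\Big(\|g\|-\frac{2G^2}{\|g\|}\Big),\tag{4}$$
$$\sum_{k\in\mathcal H}\langle u_k,w-w^\circ\rangle\ge\frac{h\sqrt{\mu/2}\,E^{3/2}}{G^2+\|g\|^2}.\tag{5}$$

*Proof.* For $x_k\ne0$ we have $\|u_k-g/\|g\|\|\le2\|x_k-g\|/\|g\|$. Therefore $\langle u_k,g\rangle/\|g\|\ge1-2\|x_k-g\|^2/\|g\|^2$, which also holds for $x_k=0$. Summing gives Eq. (4).

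By Assumption 4, every minimizer of $\ell_{\mathcal H}$ minimizes every honest loss. With $c_k=\langle u_k,w-w^\circ\rangle$, convexity gives $0\le\ell_k(w)-\ell_k(w^\circ)\le\|x_k\|c_k$. So $0\le c_k\le D$, and
$$h^2E^2\le\sum_{\mathcal H}\|x_k\|^2\sum_{\mathcal H}c_k^2\le h(G^2+\|g\|^2)\,D\sum_{\mathcal H}c_k.$$
Substituting $D\le\sqrt{2E/\mu}$ gives Eq. (5). ∎

### B.2 Remaining Proof of Theorem 1

Let $g_t,E_t,D_t$ be the quantities above at $w_t$. Define
$$\rho=\frac{n-2f}n,\quad S^2=G^2+L^2R^2,\quad\Xi=\frac{S^2}{\mu\rho^2T^{1/3}},\quad\Gamma=\max\Big\{\frac{2G}{\sqrt\rho},\frac{2LR}{\rho T^{1/6}}\Big\},\quad\delta=\frac{\rho\gamma\Gamma}4.$$
From $E_0\le LR^2/2$, $R\le S/\mu$ and $\Gamma\le2S/\rho$, we obtain
$$\frac{\Gamma^2}\mu\le\frac{4G^2}{\rho\mu}+4\Xi,\qquad\frac{\gamma\Gamma}\rho\le2\Xi,\qquad\frac{E_0^2}{\delta T}\le\Xi,\qquad\frac{E_0}T\le\Xi.\tag{6}$$
By convexity, it suffices to show that $Y=\frac1T\sum_{t<T}E_t$ is $O(U(f,f)G^2/\mu+\Xi)$.

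Call round $t$ *steep* if $\|g_t\|\ge\Gamma$, and *flat* otherwise. Every normalized report has norm at most 1, and $L\gamma^2/2\le\delta$. In a steep round, smoothness and Eq. (4) give
$$E_{t+1}\le E_t-\gamma\Big(\rho\|g_t\|-\frac{2G^2}{\|g_t\|}\Big)+\delta\le E_t-\delta,\tag{7}$$
since $2G^2/\|g_t\|\le\rho\|g_t\|/2$. In a flat round,
$$E_{t+1}\le E_t+\gamma\Gamma+\delta\le E_t+2\gamma\Gamma.\tag{8}$$

**(Case 1): $f\ge n/4$.** Flat rounds have $E_t\le\Gamma^2/(2\mu)$ by Assumption 3. Induction with Eqs. (7) and (8) gives
$$E_t\le\frac{\Gamma^2}{2\mu}+2\gamma\Gamma+(E_0-t\delta)_+.$$
The last term sums to at most $E_0+E_0^2/(2\delta)$. By Eq. (6), $Y\le2G^2/(\rho\mu)+O(\Xi)$. This suffices because $1/\rho\le4U(f,f)$.

**(Case 2): $f<n/4$.** Now $\rho>1/2$. Let $X=\frac1T\sum_{t\text{ flat}}E_t$. The increment $E_{t+1}^2-E_t^2$ is at most $-\delta E_t$ in steep rounds, and at most $4\gamma\Gamma E_t+4\gamma^2\Gamma^2$ in flat rounds. Summing and dividing by $\delta T$ yields
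$$Y-X\le\frac{16}\rho X+\frac{16\gamma\Gamma}\rho+\frac{E_0^2}{\delta T}\le32X+33\Xi.$$
So either $Y\le66\Xi$, in which case we are done, or $Y\le66X$. Assume the latter.

The distance satisfies
$$D_{t+1}^2\le D_t^2-\frac{2\gamma}n\Big(\sum_{k\in\mathcal H}\langle u_k,w_t-w_t^\circ\rangle-fD_t\Big)+\gamma^2.$$
The sum over $\mathcal H$ is always nonnegative. In flat rounds $G^2+\|g_t\|^2\le2\Gamma^2$, so by Eq. (5) the sum is at least $h\sqrt{\mu/2}\,E_t^{3/2}/(2\Gamma^2)$. This bound is trivial when $g_t=0$. We telescope, use $D_0^2\le\gamma^2T$ and $D_t\le\sqrt{2E_t/\mu}$, and apply Jensen's inequality on both sides:
$$\frac{h\sqrt{\mu/2}}{2\Gamma^2}X^{3/2}\le f\sqrt{2Y/\mu}+n\gamma.$$
One of the two terms on the right is at least half of the left side. Since $Y\le66X$,
$$Y=O\Big(\frac{f\Gamma^2}{h\mu}+\Big(\frac{\Gamma^2\gamma}{\sqrt\mu}\Big)^{2/3}\Big).$$
The first term is $O(U(f,f)G^2/\mu+\Xi)$ by Eq. (6). The second is $O(\Xi)$, because $\Gamma\le4S$ and $\gamma\le S/(\mu\sqrt T)$. ∎

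## C Proof of Theorem 2

The number of rounds is at most $(\hat f+1)N(M+1)+M\le nN(M+1)$, which gives the query bound.

**A returned trial is accurate.** Suppose that a trial with $|Z|=s$ returns $w$. Let $j=|Z\cap\mathcal H|\le s$ and $g=\nabla\ell_{\mathcal H}(w)$. Let $g'$ be the mean gradient over $\mathcal H\setminus Z$, so that $\|g'\|\le\epsilon$. If $j=0$, then $g=g'$. Otherwise the mean over $\mathcal H\cap Z$ differs from $g$ by $\frac{h-j}j(g-g')$, and Jensen's inequality in each group gives
$$G^2\ge\Big[\frac{h-j}h+\frac jh\Big(\frac{h-j}j\Big)^2\Big]\|g-g'\|^2=\frac{h-j}j\|g-g'\|^2.$$
In both cases $\|g\|\le\sqrt{U(f,s)}\,G+\epsilon$.

**Proof of Item 1.** Only the last phase remains to be checked. Let $\kappa_0=84\,U(f,\hat f)$, and let $a_t$ and $g_t$ be the aggregate and the honest gradient at $w_t$. Then $\|a_t-g_t\|\le\sqrt{\kappa_0}G$, and smoothness gives
$$\ell_{\mathcal H}(w_{t+1})\le\ell_{\mathcal H}(w_t)-\frac{\|g_t\|^2-\|a_t-g_t\|^2}{2L}.$$
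So some $t<M$ has $\|g_t\|^2\le\kappa_0G^2+L^2R^2/M\le\kappa_0G^2+\epsilon^2$. The returned index $t'$ has $\|a_{t'}\|\le\|a_t\|$, and hence
$$\|g_{t'}\|\le\|g_t\|+2\sqrt{\kappa_0}G\le3\sqrt{\kappa_0}G+\epsilon.$$

**Proof of Item 2.** Suppose that $Z$ contains all Byzantine clients. The trial then runs gradient descent on a convex $L$-smooth function minimized at $w^*$, so its final gap is at most $LR^2/(2M)$ (Beck, 2017, Chapter 10). By interpolation, each participating client satisfies
$$\|\nabla\ell_k(w)\|^2\le2L\big(\ell_k(w)-\ell_k(w^*)\big)\le nL^2R^2/M\le\epsilon^2,$$
so the trial returns. A random set of size $s$ contains all Byzantine clients with probability $\binom sf/\binom nf\ge2/N$. With probability at least $1-e^{-2}$, the algorithm therefore returns from a trial of size at most $s$. ∎

## D Proofs of Theorems 3 and 4

For the query bounds, the rescaling $\ell\mapsto\frac{LR^2}3\ell(\cdot/R)$ lets us assume that $L=3$, $R=1$ and $\epsilon\le n^{-5}$. The losses do not depend on unused coordinates.

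In each construction, all $n$ clients answer according to assigned losses, and there are two admissible honest sets. The set $\mathcal H_1$ has size $n-f$, and $\mathcal H_2$ has size $n-\hat f$. The algorithm sees the same answers in both cases. Its output therefore satisfies **both** accuracy guarantees with probability at least $1/3$. Assumption 3 is verified for all constructions in Appendix D.4.

### D.1 Supporting Lemma: Hiding a Vertex

Fix $b\ge f$ and $c>0$. For a probability vector $q\in\mathbb R^b$, let $\mathrm{KL}(q)=\sum_kq_k\ln(bq_k)$. For $B\subset[b]$ of size $f$, define
$$K_0=\{q:\mathrm{KL}(q)\le c\},\qquad p^B=\mathbf 1_B/f,\qquad K_B=\operatorname{conv}(K_0\cup\{p^B\}).$$
Let $\pi_B$ be the Euclidean projection onto $K_B$.

**Lemma 2.** *Let $B$ be uniformly random. Suppose that the answer to each query is determined by the query and by the minimizer over $K_B\times[-1,0]$ of one differentiable strongly convex function, which depends on the query but not on $B$. Then an algorithm with at most $Q$ queries outputs a point $p$ with $\pi_B(p)\notin K_0$ with probability at most $(Q+1)e^{-cf}$.*

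*Proof.* Fix $g\in\mathbb R^b$ and let $m=\max_{q\in K_0}\langle g,q\rangle$. We first show that
$$\Pr\big(\langle g,p^B\rangle>m\big)\le e^{-cf}.\tag{9}$$
This is trivial if $m\ge\max_kg_k$. Otherwise, consider the probability vectors $q^s_k\propto e^{sg_k}$, and let $\Lambda(s)=\ln(\frac1b\sum_ke^{sg_k})$. We have $\mathrm{KL}(q^0)=0$, and $q^s\notin K_0$ for large $s$. So some $s>0$ satisfies
$$c=\mathrm{KL}(q^s)=s\langle g,q^s\rangle-\Lambda(s)\le sm-\Lambda(s).$$
Maclaurin's inequality gives $\mathbb E\prod_{k\in B}e^{sg_k}\le e^{f\Lambda(s)}$, and Markov's inequality then gives Eq. (9).

Now fix a differentiable strongly convex $J$. Let $(q,\zeta)$ be its minimizer over $K_0\times[-1,0]$, and let $g=-\nabla_qJ(q,\zeta)$. Optimality gives $\langle g,q\rangle=\max_{K_0}\langle g,\cdot\rangle$. Outside the event in Eq. (9), $q$ also maximizes $\langle g,\cdot\rangle$ over $K_B$. In that case $(q,\zeta)$ also minimizes $J$ over $K_B\times[-1,0]$.

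Fix the algorithm's random choices, and run it for at most $Q$ queries with $K_0$ in place of $K_B$. This run does not depend on $B$. It determines one function $J$ per query, and one more, $J(q,\zeta)=\|p-q\|^2+\zeta^2$, for its output $p$. Except with probability $(Q+1)e^{-cf}$, none of their minimizers changes when $K_0$ is replaced by $K_B$. The real run is then identical, and $\pi_B(p)\in K_0$. ∎

### D.2 Proof of Theorem 3

Let $b=\hat f$, and let $B\subset[b]$ have size $f$. Let $\Phi\ge0$ be a smooth convex function on $\mathbb R^b$ that vanishes at a point $p^*$ supported on $B$. Given $\beta>0$, set $\tau=\theta\beta/2$ and
$$\ell_k(p,z)=\Phi(p)+\tfrac12z^2+\begin{cases}\phi_\tau(\theta p_k+z),&k\le b,\\0,&k>b.\end{cases}$$
Take $\mathcal H_1=[n]\setminus B$ and $\mathcal H_2=[n]\setminus[b]$. All losses in either set vanish at $(p^*,0)$.

**Lemma 3.** *Let $\epsilon\le\tau/(2n)$. If $(p,z)$ satisfies both guarantees of a $\theta$-improving algorithm, then $\|\nabla\Phi(p)\|\le\epsilon$, and fewer than $(1-\theta)b$ coordinates satisfy $p_k\ge\beta$.*

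*Proof.* The set $\mathcal H_2$ has $G=0$, so $\|\nabla\Phi(p)\|\le\epsilon$ and $|z|\le\epsilon$.

Next we bound $G$ for $\mathcal H_1$. At any point, after subtracting the common part, the $b-f$ clients in $[b]\setminus B$ have gradients $g_k(\theta e_k+e_z)$ with $g_k\in[0,\tau]$. The others have gradient zero. The variance of the $z$-components is convex in $(g_k)$, so it is largest at a vertex of the cube. As $b-f\le h/2$, it is at most
$$V=\tau^2(b-f)(n-b)/h^2.$$
The $p$-components contribute at most $\theta^2\tau^2(b-f)/h\le2\theta^2V$. Since $(b-f)(n-b)\le b(h-b)$, Assumption 2 holds with $G^2=(1+2\theta^2)\tau^2b(h-b)/h^2$. The guarantee for $\mathcal H_1$ now gives
$$\|\nabla\ell_{\mathcal H_1}(p,z)\|\le\sqrt{(1-8\theta)(1+2\theta^2)}\,\frac{\tau b}h+\epsilon<(1-3\theta)\frac{\tau b}h+\epsilon.$$

Suppose that at least $(1-\theta)b$ coordinates have $p_k\ge\beta$. At least $(1-2\theta)b$ of them lie outside $B$. Each of these has $\theta p_k+z\ge\tau$, and hence $g_k=\tau$. Using $\theta b\ge1$ and $\tau/h\ge2\epsilon$,
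$$\partial_z\ell_{\mathcal H_1}\ge(1-2\theta)\frac{\tau b}h-\epsilon\ge(1-3\theta)\frac{\tau b}h+\epsilon,$$
which is a contradiction. ∎

**Proof of Item 1.** Take $c=\theta^2/2$, $\Phi=\frac12\operatorname{dist}^2(\cdot,K_B)$, $p^*=p^B$ and $\beta=1/(4b)$. The losses are 3-smooth, and $\|p^*\|\le1$. Since $\theta\ge1/b$, we have $\tau/(2n)\ge1/(4n^3)\ge\epsilon$.

Suppose that the output satisfies both guarantees, and let $q=\pi_B(p)$. By Lemma 3, $\|p-q\|\le\epsilon\le\beta$, and so more than $\theta b$ coordinates have $q_k<1/(2b)$. The total variation distance between $q$ and the uniform vector then exceeds $\theta/2$. Pinsker's inequality gives $\mathrm{KL}(q)>c$, that is, $q\notin K_0$. Lemma 2 yields $(Q+1)e^{-cf}\ge1/3$. ∎

**Proof of Item 2.** We use the following theorem of Dinur et al. (2005, Lemmas 4.2–4.3, with weights removed by duplicating vertices as they indicate). For every $r\ge3$ and $\eta>0$, given an $r$-uniform hypergraph $([b],\mathcal E)$, it is NP-hard to distinguish between these cases:

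- **Yes:** some vertex cover has size at most $(\frac1{r-1}+\eta)b$.
- **No:** every vertex cover has size at least $(1-\eta)b$.

Choose constants with $\frac1{r-1}+\eta\le\theta$. Set $\hat f=b$, $\beta=1/(2r)$ and
$$\Phi(p)=\tfrac12\operatorname{dist}^2(p,[0,1]^b)+\tfrac12\sum_{I\in\mathcal E}\Big(1-\sum_{k\in I}p_k\Big)_+^2.$$
Run the algorithm for its time bound, with $L=r|\mathcal E|+3$, $R=b$ and $\epsilon=\tau/(2n)$. Accept if $\{k:p_k\ge\beta\}$ is a vertex cover of size less than $(1-\theta)b$. This never happens in the No case.

In the Yes case, let $B$ be a cover padded to size $f$, and let $p^*=\mathbf 1_B$. The losses do not depend on $B$, and the conclusion of Lemma 3 holds with probability at least $1/3$. If some edge $I$ had $p_k<\beta$ for all $k\in I$, then $\partial_k\Phi(p)\le-1/2$ for $k\in I$, contradicting $\|\nabla\Phi(p)\|\le\epsilon$. So we accept with probability at least $1/3$, which gives $\mathrm{NP}=\mathrm{RP}$. ∎

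### D.3 Proof of Theorem 4

We may assume that $900A\kappa<1$. The hypotheses then give $\hat f\ge64f$, $n>128$, $n\kappa\ge f\ge1$ and $A<n/900$. Set
$$a=\hat f-f,\qquad b=n-a,\qquad e^{-c}=900A\kappa,\qquad\lambda=n^{-4},\qquad\tau=10\lambda\sqrt{A/\hat f}.$$
Then $a\ge\hat f/2$, $b>n/2$, $\tau\le\lambda\sqrt n$ and $\epsilon\le\lambda/n$.

**The losses.** Let $\Omega=K_B\times[-1,0]$. Let $\psi_0=0$, and let $\psi_k(q,\zeta)=\frac{2\lambda}3(q_k+\zeta)_+^{3/2}$ for $k\in[b]$. For $x=(p,z)$, define the Moreau envelopes
$$m_k(x)=\min_{v\in\Omega}\Big\{\tfrac12\|x-v\|^2+\psi_k(v)\Big\},\qquad k=0,\dots,b,$$
and let $v_k$ denote the minimizer. Each $m_k$ is convex and 1-smooth, with $\nabla m_k=x-v_k$ (Beck, 2017, Chapter 6). With one more variable $y$, define
$$\ell_k(p,z,y)=\tfrac12(y+z/n)^2+\begin{cases}m_k(p,z),&k\le b,\\m_0(p,z)+\phi_\tau(y),&k>b.\end{cases}$$
These losses are nonnegative, convex and 3-smooth, and Lemma 2 applies to them. Take $\mathcal H_1=[n]\setminus B$ and $\mathcal H_2=[b]\setminus B$. All losses in either set vanish at $(p^B,0,0)$.

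**Heterogeneity.** At any $x$ we have $v_0=(q,\zeta_0)$, where $q=\pi_B(p)$ and $\zeta_0$ is the projection of $z$ onto $[-1,0]$. Adding the optimality conditions of $v_k$ and $v_0$, and using monotonicity of $\nabla\psi_k$, gives
$$\|v_k-v_0\|^2\le\langle\nabla\psi_k(v_k),v_0-v_k\rangle\le\langle\nabla\psi_k(v_0),v_0-v_k\rangle.$$
Therefore
$$\|\nabla m_k-\nabla m_0\|=\|v_k-v_0\|\le\lambda\sqrt{2q_k}.\tag{10}$$
The squares of these bounds sum to $2\lambda^2$. So Assumption 2 holds for $\mathcal H_2$ with $G^2=4\lambda^2/n$. It holds for $\mathcal H_1$ with $G^2=225A\lambda^2/n$, which is at least $2(2\lambda^2+a\tau^2)/n$.

Now let $(p,z,y)$ be an output satisfying both guarantees. Then
$$\|\nabla\ell_{\mathcal H_1}\|\le\delta_1:=\frac{16\lambda\sqrt{An\kappa}}n\le\frac{2\lambda\sqrt{A\hat f}}n,\qquad\|\nabla\ell_{\mathcal H_2}\|\le\delta_2:=\frac{3\lambda\sqrt{A\hat f}}n.$$
Note that $\delta_2\le\min\{\tau,3\lambda\}$.

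**Step 1: $z$ is almost nonnegative.** Put $\xi=y+z/n$. Then $\partial_y\ell_{\mathcal H_2}=\xi$ and $\partial_y\ell_{\mathcal H_1}=\xi+\frac ah\phi_\tau'(y)$. So $|\xi|\le\delta_2$ and
$$\frac ah\phi_\tau'(y)\le\delta_1+\delta_2\le\frac{5\lambda\sqrt{A\hat f}}n<\frac{a\tau}h.$$
It follows that $y<\tau$, and $z=n(\xi-y)\ge-2n\tau\ge-2\lambda n^{3/2}$.

**Step 2: the forces along $z$ add up.** By Step 1, $\zeta_0=\min\{z,0\}$, and so $\partial_zm_0\ge0$. For $k\in[b]$, write $v_k=(q',\zeta')$. Eq. (10) gives $\zeta'>-1$ and
$$q'_k+\zeta'\ge q_k+\zeta_0-2\lambda\ge q_k-n^{-2}.$$
Since the constraint $\zeta'\ge-1$ is inactive, optimality in $\zeta'$ gives
$$\partial_zm_k=z-\zeta'\ge\lambda\sqrt{(q'_k+\zeta')_+}\ge\lambda(\sqrt{q_k}-1/n).$$
We sum over $[b]\setminus B$ and use $\sum_{k\in B}\sqrt{q_k}\le\sqrt f$:
$$\lambda\Big(\sum_{k=1}^b\sqrt{q_k}-\sqrt f-1\Big)\le h\Big(\partial_z\ell_{\mathcal H_1}-\frac\xi n\Big)\le n\delta_1+\delta_2\le\lambda\big(16\sqrt{An\kappa}+3\big).$$
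Hence $\sum_k\sqrt{q_k}\le21\sqrt{An\kappa}$.

**Step 3: $q$ lies outside $K_0$.** Jensen's inequality gives $\sum_k\sqrt{q_k}\ge\exp(-\frac12\sum_kq_k\ln q_k)$. Therefore
$$be^{-\mathrm{KL}(q)}\le\Big(\sum_k\sqrt{q_k}\Big)^2\le441An\kappa<900A\kappa b=be^{-c}.$$
So $q\notin K_0$, and Lemma 2 yields $(Q+1)(900A\kappa)^f\ge1/3$. ∎

### D.4 The Hard Instances Satisfy the PŁ Condition

Here $\lesssim$ hides factors polynomial in $n$. Let $E=\ell_{\mathcal H}$, whose minimum is 0, and let $D$ be the distance to its set of minimizers. Convexity gives $E\le D\|\nabla E\|$. So $D\lesssim\sqrt E$ implies Assumption 3 with $L/\mu\le n^{O(1)}$.

The function $\sqrt E$ is $\sqrt{L/2}$-Lipschitz. It therefore suffices to prove $D\lesssim\sqrt E$ on a set $F$ such that $\operatorname{dist}(\cdot,F)\lesssim\sqrt E$. For each $F$ below, this last bound follows from the quadratic terms of the losses, using $m_k\ge m_0$ in the third case. We also use $\phi_\tau(s)\ge\tau s^2/2$ on $[0,1]$.

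In both query constructions, every $q^0\in K_0$ has a coordinate outside $B$ that is at least $n^{-2}$. In Appendix D.2 this follows from the Pinsker argument. In Appendix D.3 it follows from $\sum_{k\notin B}\sqrt{q^0_k}\ge\sqrt{be^{-c}}-\sqrt f\ge1$. Writing $q=(1-s)p^B+sq^0$, we obtain
$$\|q-p^B\|\lesssim\max_{k\notin B}q_k\qquad\text{for all }q\in K_B.\tag{11}$$

**Theorem 3, Item 1.** Take $F=K_B\times\{0\}$. For $\mathcal H_2$, this is the set of minimizers. For $\mathcal H_1$, the Huber terms give $\max_{k\notin B}q_k\lesssim\sqrt E$ on $F$, and Eq. (11) applies.

**Theorem 3, Item 2.** Take $F=[0,1]^b\times\{0\}$. For $\mathcal H_1$, first set the coordinates outside $B$ to zero. Each of them is $\lesssim\sqrt E$. Then, for either honest set, raise every coordinate in $B$ by the largest edge deficit, stopping at 1. This deficit is also $\lesssim\sqrt E$. The result is a minimizer because $B$ is a cover.

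**Theorem 4.** Take $F=\{(q,\zeta,-\zeta/n):(q,\zeta)\in\Omega\}$. At a point of $F$, let $s=\max_{k\notin B}(q_k+\zeta)_+\le1$, attained at $k$. Either $\|v_k-(q,\zeta)\|\ge s/3$, or $\psi_k(v_k)\ge\frac{2\lambda}3(s/2)^{3/2}$. In both cases $s\lesssim\sqrt E$.

For $\mathcal H_2$, lowering $\zeta$ by $s$ within $F$ gives a minimizer. For $\mathcal H_1$, the term $\phi_\tau(y)$ also gives $|\zeta|\lesssim\sqrt E$. Then $\max_{k\notin B}q_k\le s+|\zeta|\lesssim\sqrt E$, and Eq. (11) applies. ∎

## E Proof of Theorem 5

If $f>n/4$, then $U(f,f)\le U(f,\hat f)\le\frac n{n-2f}\le4U(f,f)$. Both bounds then follow from Eq. (3) and Item 1 of Theorem 2. Assume now that $f\le n/4$, so that $n-f-\hat f\ge n/4$.

**Upper bound.** Algorithm 2 is $\hat f$-safe, and so attains $756\,U(f,\hat f)$. Let $s=f+\lfloor n(2/N)^{1/f}\rfloor$. Since $N\ge Q/(2P)$ and $f\ge\ln(4P)$, we have $s/n\le f/n+eQ^{-1/f}$. If $s>\hat f$, then $U(f,\hat f)\le4s/n$ and we are done. Otherwise,
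$$\binom sf\Big/\binom nf\ge\Big(\frac{s-f+1}n\Big)^f\ge\frac2N,$$
and Item 2 of Theorem 2 gives the coefficient $U(f,s)\le4s/n$.

**Lower bound.** Consider an $\hat f$-safe, $(f,\kappa)$-accurate algorithm with at most $Q$ queries. By Eq. (3), $\kappa':=16\kappa\ge U(f,f)\ge f/n$.

Let $f'=\min\{\hat f,\lfloor n/4\rfloor\}$, which is at least $\hat f/4$. Since $U(f',\hat f)\le16f'/n$, the algorithm is $(f',Af'/n)$-accurate with $A=16\cdot756$.

If $\kappa'>f'/(64n)$, then $\kappa'\ge U(f,\hat f)/1024$. Otherwise, Theorem 4 with $f'$ in place of $\hat f$ gives $(900A\kappa')^{-f}\le6Q$, and so $\kappa'\ge Q^{-1/f}/(5400A)$. Together with $\kappa'\ge U(f,f)$, this proves the claim. ∎
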